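# Regulating Competition in Age of Information under Finite Observation: A Quadratic Threshold for the Round Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Duan regulate $N$ selfish content platforms on a preemptive queue of bandwidth $\mu$ with a non-monetary trigger mechanism. They assume that each round is long enough for a platform to read its rivals' total sampling rate exactly from its own age of information (AoI). We determine how long a round must be when the platforms' AoI sample paths are the only evidence. Let rounds have length $T$, fix the discount factor $\delta$, and let no prescribed round cost a platform more than a fixed multiple of its one-shot equilibrium cost.

For identical sampling costs and $\mu T=o(N^2)$, we prove that every self-enforcing mechanism is asymptotically no better than unregulated competition. This holds with arbitrary communication, memory and secret randomization. For unequal costs the same bound holds with an effective number of platforms, and the loss can be unbounded on instances where exact observation gives the social optimum. For identical costs, $\delta>1/2$ and $\mu T=\gamma^2N^2$ with $\gamma$ large, the best ratio to the social optimum as $N\to\infty$ is $1+\Theta\big(1/(\gamma\sqrt{\ln\gamma})\big)$. A mechanism with no payments and one vote per platform per round attains this rate.

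## I. Introduction

Content platforms that share a delivery network compete for freshness. A platform that samples more often lowers its own AoI, but its updates preempt those of the others. Hao and Duan [1] showed that this competition has an infinite price of anarchy. In their remedy, the platforms follow a cooperation profile and return to the one-shot equilibrium forever once over-sampling is detected.

Detection rests on footnote 3 of [1], which takes each round to be so long that a platform's measured AoI equals its mean. This assumption becomes demanding as the market grows. With identical platforms, one that doubles its rate almost halves its AoI, while each rival's AoI rises by a fraction of only about $1/N$. We ask how much of the gain from regulation any mechanism can keep when rounds are finite.

Other repeated AoI games concern slotted spectrum sharing [3], [4]. The work closest to our question is on repeated games with many players or weak monitoring. Following Green [5] and Sabourian [6], Pai, Roth and Ullman [7] showed that play is nearly myopic if no unilateral deviation changes the signal distribution much. Sugaya and Wolitzky [8], [9] bounded incentives through the $\chi^2$-divergence and the channel capacity of the monitoring structure, and proved near-converse folk theorems.

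Our lower bounds use the likelihood-ratio approach of this literature. Here, however, rates are continuous and the mechanism itself sets the precision of monitoring. A platform with a large share of the traffic is easy to monitor, and a planner may assign such shares secretly. A uniform bound on signal precision therefore does not give our threshold.

Our construction borrows four classical ideas: punishment after noisy signals [10], tail tests [11], continuation values that ignore a player's own report [12], [13], and self-generating sets of promised values [14].

Our main results are as follows. The first and third concern a fixed discount factor and mechanisms of bounded severity (Definition II.1).

- *Impossibility with short rounds:* In Section III.A we show, for arbitrary costs, that no platform can reduce its equilibrium cost by more than a fraction $O(\sqrt{\mu T+1}/n)$. Here $n\ge4$ is the inverse Herfindahl index of the equilibrium traffic shares, and $n>N$ for identical costs.
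- *An explicit limit for trigger mechanisms:* In Section III.B we take identical costs $c\le N/\mu^2$. If $\mu T\le N(N+1)\ln(1/\delta)$, a trigger mechanism gains nothing at all, whatever statistical test it uses.
- *The tight rate with long rounds:* For identical costs, $\delta>1/2$ and many platforms, Sections III.C and IV give matching bounds on the efficiency loss. In particular, the social optimum can be approached if and only if $\mu T/N^2\to\infty$.

## II. System Model and Preliminary Results

### A. The One-Shot Game

As in [1], platform $i\in\{1,\dots,N\}$, $N\ge2$, samples at Poisson rate $\lambda_i>0$ and has a commonly known unit cost $c_i>0$. The updates share an exponential server of rate $\mu$, and each arrival preempts and discards the update in service.

We measure time in units of $1/\mu$. **From now on $\mu=1$, so $T$ and $c_i$ stand for $\mu T$ and $c_i\mu^2$.** Write $\Lambda=\sum_j\lambda_j$ and $\lambda_{-i}=\Lambda-\lambda_i$. The average AoI of platform $i$ is $(1+\Lambda)/\lambda_i$ [2]. Its cost and the social cost are
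$$\pi_i(\lambda)=\frac{1+\Lambda}{\lambda_i}+c_i\lambda_i,\qquad \pi(\lambda)=\sum_i\pi_i(\lambda).$$

The one-shot equilibrium $\lambda^*$ is the unique solution of
$$c_i(\lambda_i^*)^2=1+\lambda_{-i}^*,\qquad i=1,\dots,N \tag{1}$$
[1, Proposition II.1]. Let $\pi_i^*$ and $\pi^*$ be the equilibrium costs, and let $\pi^{**}=\min_\lambda\pi(\lambda)$. Define the equilibrium shares and the effective number of platforms by
$$\sigma_i=\frac{\lambda_i^*}{1+\Lambda^*},\qquad n=\Big(\sum_i\sigma_i^2\Big)^{-1}.$$
By (1), $\pi_i^*=2/\sigma_i-1=1+2\sqrt{c_i(1+\lambda_{-i}^*)}$. For identical costs $c$,
$$\pi_i^*=N+\sqrt{(N-1)^2+4c},\qquad \pi^{**}=N^2+2N\sqrt c, \tag{2}$$
so $\pi^*/\pi^{**}\to2$ as $N\to\infty$.

### B. The Repeated Game under Finite Observation

Each round $t=0,1,\dots$ has length $T$ and starts with an empty queue. The rates $\lambda^t$ are chosen privately and stay fixed during the round.

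Platform $i$ then observes its *trace*, the generation and delivery times of its own delivered updates. The traces determine its whole AoI sample path. Nothing else about the queue is observed, including the times of preempted samples. We keep the per-round cost $\pi_i$ of [1], but its value is not revealed as an extra signal. The discounted costs are
$$V_i=(1-\delta)\,\mathbb E\sum_{t\ge0}\delta^t\pi_i(\lambda^t),\qquad V=\sum_iV_i .$$

**Definition II.1.** A *mechanism* is a strategy profile of this game, extended by arbitrary messages between rounds. It may use a planner who commits to a rule, randomizes, remembers everything and communicates privately, but does not observe the queue. The mechanism is *self-enforcing* if no platform can lower its $V_i$ by changing its rates and messages. It has *severity* $K\ge1$ if, when everyone complies, $\pi_i(\lambda^t)\le K\pi_i^*$ almost surely for all $i$ and $t$.

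A self-enforcing trigger of the kind used in [1] has severity $1$.

### C. What the Traces Reveal about Over-Sampling

Let $P_{\lambda,\varepsilon}$ be the joint law of the traces when an extra, invisible Poisson stream of rate $\varepsilon\ge0$ also uses the queue.

Any platform can produce this law. It samples at rate $\lambda_i+\varepsilon$ and deletes each update from its trace independently with probability $\varepsilon/(\lambda_i+\varepsilon)$. It then behaves as if it had sampled at rate $\lambda_i$ and seen the thinned trace. We call this a *concealed deviation*. Its cost in that round is $\pi_i(\lambda_i+\varepsilon,\lambda_{-i})$, and the law of the evidence does not depend on who deviated.

The next lemma shows that a concealed deviation looks exactly like a queue with more visible traffic and a slower server. Put $b=1+\Lambda+\varepsilon$, and define $r\ge m>0$ by
$$r+m=b,\qquad rm=\Lambda .$$
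These roots are real, and $m\le1\le r$.

**Lemma II.2.** *Take a Poisson process of points $(t,s,j)\in[0,T]\times(0,\infty)\times\{1,\dots,N\}$ with intensity $\lambda_je^{-rs}\,dt\,ds$. Retain a point if $s<t-t^-$, where $t^-$ is the time of the preceding point, or $0$ for the first point. Read it as an update of platform $j$ generated at $t-s$ and delivered at $t$. The retained points have law $P_{\lambda,\varepsilon}$.*

The proof is given in Appendix A. Let $D$ be the sum of the marks $s$ of all points. Replacing $r$ by $r'$ changes the law of the Poisson process by the likelihood ratio
$$\exp\{T\Lambda(1/r-1/r')-(r'-r)D\}. \tag{3}$$
If $\Lambda>1$ and $\varepsilon=0$, then $r=\Lambda$, and $Y=\Lambda D$ is a sum of $\mathrm{Poisson}(T)$ unit exponentials. The choice $r'=\Lambda(1+h)$ corresponds to $\varepsilon(h)=\Lambda h-h/(1+h)$. Writing $L_h$ for the ratio (3), we have
$$L_h=\exp\Big\{\frac{Th}{1+h}-hY\Big\},\qquad \mathbb E e^{-\xi Y}=\exp\Big\{-\frac{T\xi}{1+\xi}\Big\}\quad(\xi>-1). \tag{4}$$

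**Lemma II.3.** *The laws $P_{\lambda,\varepsilon}$, $\varepsilon\ge0$, are equivalent, and their log-density has an $\varepsilon$-derivative bounded in absolute value by $T+T^2$. Under $P_{\lambda,0}$, this derivative $Z$ at $\varepsilon=0$ satisfies*
$$\mathbb EZ=0,\qquad \mathbb EZ^2\le\frac{48(T+1)}{(1+\Lambda)^2}.$$
*If $\Lambda>1$, then $Z=\mathbb E[T-Y\mid\text{traces}]/(\Lambda-1)$.*

The proof is given in Appendix B. We write $Z^t$ for this score in round $t$.

**Lemma II.4.** *In a self-enforcing mechanism of finite severity, for all $i,t$ and all bounded measurable $w\ge0$,*
$$\mathbb E\Big[w(\lambda_i^t)\Big(\frac{1+\lambda_{-i}^t}{(\lambda_i^t)^2}-c_i\Big)\Big]\le\sum_{t'>t}\delta^{t'-t}\,\mathbb E\big[w(\lambda_i^t)\,Z^t\,\pi_i(\lambda^{t'})\big]. \tag{5}$$

*Proof.* Let platform $i$ make a concealed deviation of size $\varepsilon=\eta w(\lambda_i^t)$ in round $t$ only. Record the play with its nominal rate and thinned trace. The law of this record has density $dP_{\lambda^t,\varepsilon}/dP_{\lambda^t,0}$ with respect to the law under compliance.

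The deviation cannot lower $V_i$. Dividing the change in $V_i$ by $\eta$ and letting $\eta\downarrow0$ gives (5). Bounded convergence applies because the score is bounded and finite severity confines the profiles to a compact subset of $(0,\infty)^N$. ∎

## III. Lower Bounds under Finite Observation

### A. Lower Bound for All Mechanisms in the Small $T$ Regime

**Proposition III.1 (Small $T$ Regime).** *Let the costs be arbitrary with $n\ge4$. In every self-enforcing mechanism of severity $K$, for every platform $i$ and round $t$,*
$$\mathbb E\pi_i(\lambda^t)\ \ge\ \pi_i^*\left(1-\frac{42K\delta}{1-\delta}\cdot\frac{\sqrt{T+1}}{n}\right)_+^{1/2}.$$

The proof is given in Appendix C. It shows that all future punishments together act like a small extra price on sampling, and that this price cannot move the rates far below $\lambda^*$. Because the bound is multiplicative and holds for each platform, it brings back the infinite inefficiency found in [1].

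**Corollary III.1.1.** *Fix $\delta>1/2$, $K$ and $T$. For every sufficiently large $N$ and every $M$, there are costs with both of the following properties.*

1. *Under exact observation, the trigger mechanism of [1] sustains the social optimum.*
2. *Under finite observation, every self-enforcing mechanism of severity $K$ has $V\ge M\pi^{**}$.*

*Proof.* Take $c_1=\dots=c_{N-1}=\alpha^2$ and $c_N=\alpha$, and let $\alpha\downarrow0$. The profile $\lambda_i=\alpha^{-1/2}$ gives $\pi^{**}\le N^2+2N\sqrt\alpha$. Every profile has $\sum_i1/\pi_i<1$. Hence each platform's cost at the optimum tends to $N$.

By (1), $c_i(\lambda_i^*)^2+\lambda_i^*$ does not depend on $i$. The first $N-1$ equilibrium rates are therefore equal and exceed $\lambda_N^*$. Thus $\sigma_i<1/(N-1)$, $n>N-1$ and $\pi_i^*>2N-3$ for all $i$.

Choose $N$ with $\delta(2N-3)>N$. Under exact observation a deviator's discounted cost is at least $\delta\pi_i^*$, so the optimum is sustained for small $\alpha$.

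Finally, $c_1\lambda_1^*\ge N-2\ge1$, which gives $\pi_N^*\ge2\sqrt{c_N\lambda_1^*}\ge2\alpha^{-1/2}$. For large $N$, Proposition III.1 yields $V\ge\pi_N^*/2\to\infty$. ∎

### B. Lower Bound for Trigger Mechanisms

A *trigger mechanism* plays a fixed profile $\tilde\lambda$ until a public alarm, and plays $\lambda^*$ forever afterwards. The alarm may come from any protocol. For example, the planner may pool all traces and run a secret sequential test over many rounds.

**Proposition III.2.** *Let the costs be identical with $c\le N$. If*
$$T\le N(N+1)\ln(1/\delta),$$
*then every self-enforcing trigger mechanism has $V\ge\pi^*$.*

The proof is given in Appendix D. In the original units, suppose that platforms discount time at rate $\rho$, so that $\delta=e^{-\rho T}$. The condition becomes $N(N+1)\ge\mu/\rho$, which does not involve $T$. Thus no round length and no test lets a trigger improve on competition among $\sqrt{\mu/\rho}$ or more such platforms.

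### C. Lower Bound for All Mechanisms in the Large $T$ Regime

**Proposition III.3 (Large $T$ Regime).** *Fix $\delta\in(0,1)$ and $K$. There are $a>0$ and $\gamma_0$ with the following property. For identical costs $c$, any $\gamma\ge\gamma_0$, all sufficiently large $N$ and all $T\le\gamma^2N^2$, every self-enforcing mechanism of severity $K$ satisfies*
$$\frac V{\pi^{**}}\ge1+\frac{a}{\gamma\sqrt{\ln\gamma}} .$$

The proof is given in Appendix E. A planner can create incentives by punishing everyone, or by secretly varying the shares and shifting costs between platforms. The proof charges both methods to the social cost.

## IV. Voting-and-Punishment Mechanism under Finite Observation

We now match Proposition III.3 for identical costs $c$ and $\delta>1/2$. By (2), the value $1/2$ is also the large-$N$ limit of the discount threshold in [1, Eq. (16)] under exact observation.

The main difficulty is that a platform with a bad trace would rather hide it than start a common punishment. We therefore let the punishment probability depend smoothly on a vote. Small changes in the next round's rates then cancel exactly the effect of each vote on its own sender.

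### A. Cooperation Profile and Vote Design

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For large $\gamma$, set
$$\omega=\gamma^{-2},\qquad \beta=\frac1{2(1-\delta)}>1,\qquad \Gamma=\sqrt2\,\phi(0)\,\gamma .$$
Define $\theta>0$ by $\beta\Gamma\phi(\theta)=1$, so that $\theta\sim\sqrt{2\ln\gamma}$. Put
$$v=1+2\omega+\beta\Phi(-\theta),\qquad v^*=\pi_i^*/N .$$

A cooperative state is a vector $z\in[-1,1]^N$, with average $\bar z$. Its cooperation profile is
$$\lambda_i(z)=\frac{\zeta N}{c}\,x_i,\qquad x_i=1+\omega(\bar z-z_i),\qquad \zeta=\omega(2+\bar z). \tag{6}$$

Let $T_0=\gamma^2N^2\le T$ and $k_j=\gamma^2Nx_j$. Platform $j$ is asked to vote $B_j=1$ if it has at most $k_j$ deliveries in $[0,T_0]$, and $B_j=0$ otherwise. With $q_j=\Pr(\mathrm{Poisson}(k_j)\le k_j)$, define
$$W=\frac2{\sqrt N}\sum_j(B_j-q_j),$$
and let $W_{-i}$ be the same sum without the term $j=i$.

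Suppose that platform $i$ samples at rate $u\lambda_i(z)$ while the others comply. Write
$$C_i(u)=\frac{\pi_i(u\lambda_i,\lambda_{-i})}{N},\qquad Q_{i,\vartheta}(u)=\mathbb E\,\Phi(W_{-i}-\sqrt2\,\vartheta).$$

**Lemma IV.1.** *The function $Q_{i,\vartheta}$ is nondecreasing. Let $\Gamma_i=\Gamma x_i\cdot\frac1N\sum_j\sqrt{x_j}$. For fixed $\gamma$ and $c$, as $N\to\infty$, the difference*
$$Q_{i,\vartheta}(u)-\Phi\big(\Gamma_i(u-1)-\vartheta\big)$$
*and its first two $u$-derivatives tend to $0$, uniformly over $u\in(0,3]$, $z$, $i$ and $|\vartheta-\theta|\le1$.*

The proof is given in Appendix F.

### B. Mechanism Design for the Large $T$ Regime

In each state $z$, let $\theta_i$ be the solution nearest to $\theta$ of the first equation below, and define $\eta_i$ by the second:
$$C_i'(1)+\beta Q_{i,\theta_i}'(1)=0,\qquad \eta_i=\frac{1-\delta}{\delta}\big[v+\omega z_i-C_i(1)-\beta Q_{i,\theta_i}(1)\big]. \tag{7}$$

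**Definition IV.2.** *The voting-and-punishment mechanism starts at $z=0$ and works as follows.*

- *In state $z$, the platforms sample at the rates (6). They then announce their votes simultaneously.*
- *A public lottery sends them to $\lambda^*$ forever with probability*
$$p=\frac{\Phi(W-\sqrt2\,\theta)}{2\delta(v^*-v)} .$$
- *Otherwise the next state is*
$$z_i'=\frac{2\delta\eta_i+\Phi(W_{-i}-\sqrt2\,\theta_i)-\Phi(W-\sqrt2\,\theta)}{2\delta(1-\delta)(1-p)\,\omega}. \tag{8}$$

**Proposition IV.3.** *Fix $\delta\in(1/2,1)$. There are $A$ and $\gamma_0$ with the following property. For identical costs $c$, any $\gamma\ge\gamma_0$, all sufficiently large $N$ and all $T\ge\gamma^2N^2$, the mechanism is well defined and has severity $1$. It is self-enforcing after every public history, including against joint deviations in rates and votes, and*
$$\frac V{\pi^{**}}\le1+\frac{A}{\gamma\sqrt{\ln\gamma}} .$$

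The proof is given in Appendix G. Repeating $\lambda^*$ is always self-enforcing, so (2) and Propositions III.1, III.3 and IV.3 give the following summary.

**Corollary IV.3.1.** *Fix identical costs $c$, $\delta\in(1/2,1)$ and $K\ge1$. Let $\mathcal R$ be the infimum of $V/\pi^{**}$ over self-enforcing mechanisms of severity $K$, and let $N\to\infty$ with $T=T(N)$.*

1. *If $T/N^2\to0$, then $\mathcal R\to2$, the ratio of unregulated competition.*
2. *If $T=\gamma^2N^2$ with $\gamma$ large, then $\liminf\mathcal R$ and $\limsup\mathcal R$ are both $1+\Theta\big(1/(\gamma\sqrt{\ln\gamma})\big)$.*
3. *$\mathcal R\to1$ if and only if $T/N^2\to\infty$.*

## V. Conclusion

We studied non-monetary regulation of AoI competition when the evidence consists of finite AoI traces. For identical platforms, a fixed discount factor above $1/2$ and bounded severity, the critical round length is of order $N^2$ service times. Much shorter rounds make every mechanism asymptotically useless. For longer rounds, one vote per platform achieves the best order of efficiency loss.

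For unequal costs we proved the lower bound only. Our bounds do not cover additional evidence, such as traffic metering by the network operator or logs of preempted samples.

## Appendix A: Proof of Lemma II.2

The queue is empty after each visible delivery. The pooled traces therefore come from i.i.d. cycles $(g,s,j)$. Here $g$ is the time until the next delivered visible update is generated, $s$ is its time in service, and $j$ is its platform.

Let $\bar F(g)$ be the probability of no visible delivery in $[0,g]$. A cycle $(g,s,j)$ requires this event, then an arrival from $j$ at time $g$, and then a service completion after time $s$ with no arrival in between. Its density is
$$\bar F(g)\,\lambda_j\,e^{-bs}. \tag{9}$$
The cycle length thus has density $f=-\bar F'=\Lambda\,\bar F*e^{-b(\cdot)}$. Taking Laplace transforms gives
$$\hat f(\xi)=\frac{\Lambda}{\xi^2+b\xi+\Lambda}=\frac{rm}{(\xi+r)(\xi+m)}. \tag{10}$$
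This inter-delivery transform is known; see [15].

Now take a queue with arrival rates $r\lambda_j/\Lambda$, service rate $m$ and no invisible stream. Since $rm=\Lambda$ and $r+m=b$, the same argument again gives (9) and (10). The two queues therefore have the same trace law.

Drive the second queue's service by a Poisson clock of rate $m$. A tick delivers the latest arrival exactly when that arrival came after the preceding tick, or after time $0$ for the first tick. Given the ticks, the backward times to the latest arrivals are independent $\mathrm{Exp}(r)$ variables, censored at the preceding tick. Extend the censored variables independently and give them independent labels with probabilities $\lambda_j/\Lambda$. The marked ticks form a Poisson process of intensity $m\cdot re^{-rs}\lambda_j/\Lambda=\lambda_je^{-rs}$. ∎

## Appendix B: Proof of Lemma II.3

With $\lambda$ fixed, differentiating in $\varepsilon$ is the same as differentiating in $b$. The transform of $\bar F$ is $(\xi+b)/(\xi^2+b\xi+\Lambda)$, so $\partial_b\bar F=f*f/\Lambda$. By (9), the score of a cycle is $\psi(g)-s$, where $\psi=f*f/(\Lambda\bar F)$.

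The variables $g$ and $s$ are independent, $g$ has density $\Lambda\bar F/b$, and $s\sim\mathrm{Exp}(b)$. Hence $\mathbb E\psi=1/b=\mathbb Es$. The cycle score has mean $0$ and variance $\operatorname{Var}\psi+b^{-2}=\mathbb E\psi^2$.

Let $k(g)=\int_0^ge^{-(r-m)y}dy$. By (10),
$$f=\Lambda e^{-mg}k,\qquad \bar F=e^{-mg}(1+mk).$$
We have $k\le g$, $k*k\le gk^2$ and $rk\le1+mk$. Therefore
$$0\le\psi(g)=\frac{rm\,(k*k)}{1+mk}\le mgk\le\min\Big\{g^2,\ \frac{mg(1+mg)}r\Big\}.$$
Let $U$ be $m$ times the sum of two independent cycle lengths. By (10), $U$ is stochastically smaller than a $\mathrm{Gamma}(4,1)$ variable. Since $r\ge b/2$,
$$\mathbb E\psi^2=\frac1b\int\psi\cdot(f*f)\le\frac{\mathbb E[U+U^2]}{br}\le\frac{24}{br}\le\frac{48}{b^2}.$$

Suppose that the round has $M$ visible deliveries, the last at time $t_M$, with $t_0=0$. The density of the traces is the product of $M$ factors (9) and $\bar F(T-t_M)$. It is positive for every $\varepsilon$. Its score is bounded by $T+T^2$ because $0\le\psi(g)\le g^2$.

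This score is the conditional expectation, given the traces, of the sum of the first $M+1$ cycle scores. The index $M+1$ is a stopping time and $\mathbb EM\le T$. Wald's identities and conditional Jensen give the stated mean and variance.

Finally, for $\Lambda>1$ the likelihood ratio of the traces at $\varepsilon(h)$ is $\mathbb E[L_h\mid\text{traces}]$. Differentiating at $h=0$ and using $\varepsilon'(0)=\Lambda-1$ gives the last claim. ∎

## Appendix C: Proof of Proposition III.1

Fix the round and omit its index. Put $R_i=1+\lambda_{-i}$, $R_i^*=1+\lambda^*_{-i}$ and
$$\kappa=\frac{K\delta}{1-\delta}\sqrt{12(T+1)}.$$
By Lemma II.3, $\mathbb E[Z_+\mid\lambda]=\frac12\mathbb E[|Z|\mid\lambda]\le\sqrt{12(T+1)}/R_i$. Since $0\le\pi_i\le K\pi_i^*$, the right side of (5) is at most $\kappa\pi_i^*\,\mathbb E[w(\lambda_i)/R_i]$. As $w$ is arbitrary, almost surely
$$\frac{\mathbb E[R_i\mid\lambda_i]}{\lambda_i^2}\le c_i+\kappa\pi_i^*\,\mathbb E[1/R_i\mid\lambda_i].$$

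Let $U_i=\mathbb E[R_i^*/R_i\mid\lambda_i]$. Jensen's inequality gives $\mathbb E[R_i\mid\lambda_i]\ge R_i^*/U_i$. Dividing by $c_i=R_i^*/(\lambda_i^*)^2$, we obtain
$$\frac{\lambda_i^*}{\lambda_i}\le\sqrt{U_i(1+\chi_iU_i)},\qquad \chi_i=\frac{\kappa\pi_i^*}{c_iR_i^*}=\frac{\kappa\sigma_i(2-\sigma_i)}{(1-\sigma_i)^2}\le6\kappa\sigma_i .$$
The last step uses $\sigma_i\le1/2$, which follows from $n\ge4$. The function $\sqrt{y(1+\chi y)}$ is concave in $y$. With $u_i=\mathbb E[R_i^*/R_i]$ and $u=\max_iu_i$, it follows that
$$\mathbb E[\lambda_j^*/\lambda_j]\le\sqrt{u+\chi_ju^2}\qquad\text{for all }j. \tag{11}$$

Suppose that $u=u_i>1$. The ratio $R_i/R_i^*$ is a weighted average of $1$ and the ratios $\lambda_j/\lambda_j^*$, $j\ne i$. The weights are $a_0=1/R_i^*$ and $a_j=\sigma_j/(1-\sigma_i)\le2\sigma_j$. Convexity of the reciprocal, (11) and concavity of the square root give
$$u\le a_0\sqrt u+\sum_{j\ne i}a_j\sqrt{u+\chi_ju^2}\le\sqrt{u+12\kappa u^2/n}.$$
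Thus $1/u\ge1-12\kappa/n$. This inequality also holds when $u\le1$.

Every profile has $\pi_i\ge1+2\sqrt{c_iR_i}$, and Jensen's inequality gives $\mathbb E\sqrt{R_i/R_i^*}\ge u_i^{-1/2}$. Hence
$$\mathbb E\pi_i\ge1+(\pi_i^*-1)(1-12\kappa/n)_+^{1/2}\ge\pi_i^*(1-12\kappa/n)_+^{1/2}.$$
Since $12\sqrt{12}<42$, the proposition follows. ∎

## Appendix D: Proof of Proposition III.2

Let $\tau$ be the number of cooperative rounds and put $p=\mathbb E\delta^\tau$, with $\delta^\infty=0$. Then $V=\pi^*-(1-p)S$, where $S=\pi^*-\pi(\tilde\lambda)$. Suppose for contradiction that $p<1$ and $S>0$.

### A. The Gain from Over-Sampling

Let $\Lambda=N\bar\lambda$ be the total cooperative rate, and write $\lambda^*$ for the common equilibrium rate. Put $\nu=c\lambda^*=N-1+1/\lambda^*$. The condition $c\le N$ gives $\lambda^*\ge1$, so $\nu\le N$. By convexity,
$$0<S\le N\Big(\frac1{\bar\lambda}-\frac1{\lambda^*}\Big)(\nu\bar\lambda-1).$$
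Since $\nu\lambda^*>1$, this forces $1/\nu<\bar\lambda<\lambda^*$. In particular $\Lambda>1$.

The function $(1+\Lambda)/y^2-1/y$ is convex on $(0,\Lambda]$. The sum of the platforms' marginal gains therefore satisfies
$$G:=\sum_i\Big(\frac{1+\tilde\lambda_{-i}}{\tilde\lambda_i^2}-c\Big)\ge N\Big(\frac1{\bar\lambda}-\frac1{\lambda^*}\Big)\Big(\frac1{\bar\lambda}+\nu\Big).$$
As $\nu(N\bar\lambda-1)\ge N(\nu\bar\lambda-1)$, we conclude that
$$(\Lambda-1)G\ge NS. \tag{12}$$

### B. The Risk of an Alarm

Let one platform make a concealed deviation of size $\varepsilon(h)$ in every cooperative round, where $0<h<1/N$. Whichever platform does so, $p$ changes to
$$p_h=\mathbb E\Big[\delta^\tau\prod_{t<\tau}L_{h,t}\,;\ \tau<\infty\Big],$$
where $L_{h,t}$ is the ratio (4) for round $t$. Put $k=1/(Nh)>1$. By (4),
$$\mathbb E(L_h)^k=\exp\Big\{\frac{T}{N(1+h)}-\frac T{N+1}\Big\}\le e^{T/(N(N+1))}\le\frac1\delta .$$
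Thus $\delta^t\prod_{t'<t}(L_{h,t'})^k$ is a nonnegative supermartingale starting at $1$. Hölder's inequality and optional stopping give $p_h\le p^{1-Nh}$.

None of the $N$ platforms gains by this deviation. Adding their $N$ inequalities gives, as $h\downarrow0$,
$$(1-p_h)\big(S+h(\Lambda-1)G+o(h)\big)\le(1-p)S .$$
Insert (12) and $p_h\le p^{1-Nh}$, and compare the terms of order $h$. We obtain $1-p\le p\ln(1/p)$, where the right side is $0$ at $p=0$. This is false for every $p\in[0,1)$. ∎

## Appendix E: Proof of Proposition III.3

Write $\langle\cdot\rangle$ for the average over platforms. By (2), for large $N$ every prescribed profile has $\pi_i/N\le H:=3K$. For such a profile define
$$x_i=\frac{N\lambda_i}{1+\Lambda},\qquad d_i=\frac{\pi_i}N-1,\qquad \ell=\langle d_i\rangle=\Big\langle\frac1{x_i}\Big\rangle-1+\frac{c\Lambda}{N^2}.$$

### A. Charging Incentives to the Social Cost

Since $\langle x_i\rangle\le1$ and $1+d_i\ge1/x_i$, expanding the squares gives
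$$\Big\langle\frac{(x_i-1)^2}{x_i}\Big\rangle\le\ell,\qquad\Big\langle\frac{d_i^2}{1+d_i}\Big\rangle\le\ell .$$
For $x>0$ and $0<1+d\le H$, we have
$$|(x-1)d|\le2H\frac{(x-1)^2}x+H\frac{d^2}{1+d}.$$
For $x\le2$ this follows from $2|(x-1)d|\le(x-1)^2+d^2$. For $x>2$ it follows from $|d|\le H$. Using superscripts for rounds, we obtain
$$|\langle x_i^0d_i^t\rangle|\le2H(\ell^0+\ell^t). \tag{13}$$

Let $\mathcal L=(1-\delta)\sum_t\delta^t\ell^t\in[0,H]$. Then $V=N^2(1+\mathbb E\mathcal L)$ and $\ell^0\le\mathcal L/(1-\delta)$.

Apply (5) at $t=0$ with $w(\lambda_i)=\lambda_i$, which is bounded on prescribed profiles. Sum over $i$ and divide by $N^2$. The left side becomes
$$\mathbb E\big[\langle1/x_i^0\rangle-1/N-c\Lambda^0/N^2\big]\ge\tfrac12-\mathbb E\ell^0 .$$
On the right side we may replace $\pi_i$ by $\pi_i-N$, because $\mathbb E[Z^0\mid\lambda^0]=0$. With $\hat Z=(1+\Lambda^0)Z^0/(\gamma N)$, that side equals $\gamma\sum_{t\ge1}\delta^t\,\mathbb E[\hat Z\langle x_i^0d_i^t\rangle]$. By (13),
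$$\frac12-\frac{\mathbb E\mathcal L}{1-\delta}\le\frac{2H\gamma}{(1-\delta)^2}\,\mathbb E\big[|\hat Z|\mathcal L\big]. \tag{14}$$

### B. Bounding the Score

If $\Lambda^0<2$, then $\ell^0\ge1/\Lambda^0>1/2$. This event has probability at most $2\mathbb E\mathcal L/(1-\delta)$. Lemma II.3 gives $\mathbb E[|\hat Z|\mid\lambda^0]\le10$. The event thus contributes at most $20H\,\mathbb E\mathcal L/(1-\delta)$ to $\mathbb E[|\hat Z|\mathcal L]$.

Now condition on a profile with $\Lambda^0\ge2$, and put $X=(T-Y)/(\gamma N)$. Lemma II.3 gives $|\hat Z|\le3\,\mathbb E[|X|\mid\text{traces}]$. Let $\xi=\sqrt{\ln\gamma}\ge1$. By (4), $\mathbb Ee^{\pm\xi X}\le e^{2\xi^2}$, and hence
$$\mathbb E(|X|-4\xi)_+\le2e^{-2\xi^2}/\xi\le2\gamma^{-2}.$$
Use $|\hat Z|\mathcal L\le12\xi\mathcal L+H(|\hat Z|-12\xi)_+$ and conditional Jensen. The two cases together give
$$\mathbb E\big[|\hat Z|\mathcal L\big]\le\Big(12\sqrt{\ln\gamma}+\frac{20H}{1-\delta}\Big)\mathbb E\mathcal L+\frac{6H}{\gamma^2}.$$
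Substituting in (14) yields $\mathbb E\mathcal L\ge2a/(\gamma\sqrt{\ln\gamma})$ for $\gamma\ge\gamma_0$, where $a>0$ and $\gamma_0$ depend only on $\delta$ and $K$. Since $\pi^{**}/N^2\to1$, the proposition follows. ∎

## Appendix F: Proof of Lemma IV.1

An update is delivered exactly when its service time ends before the next arrival. Adding arrivals from platform $i$ can only remove deliveries of the others, which can only raise their votes. This proves monotonicity.

For uniform convergence, it suffices to treat an arbitrary sequence of parameters $(z,i,\vartheta)$ as $N\to\infty$. Constants in this appendix may depend on $\gamma$ and $c$. By (6), $\lambda_j=\Theta(N)$, $\Lambda=\Theta(N^2)$ and $\lambda_j/\Lambda=x_j/N$.

### A. Convergence of the Values

Fix $u\in(0,3]$. Apply Lemma II.2 on $[0,T_0]$ to the platforms $j\ne i$, treating all of platform $i$'s traffic as invisible. The larger root is
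$$r_u=\Lambda+(u-1)\lambda_i+O(1).$$
The numbers of points with labels $j\ne i$ are independent Poisson variables with means
$$T_0\lambda_j/r_u=k_j-\gamma^2x_ix_j(u-1)+O(1/N).$$

A point at time $t$ is discarded with probability at most $e^{-r_ut}+m/(m+r_u)$. The expected number of discarded points is thus at most $(1+T_0)/r_u=O(1)$. Each changes at most one vote. Computing the votes from all points therefore changes $W_{-i}$ by $O(N^{-1/2})$ in $L^1$, and makes the votes independent.

The derivative of $\Pr(\mathrm{Poisson}(y)\le k)$ in $y$ is $-\Pr(\mathrm{Poisson}(y)=\lfloor k\rfloor)$. For $y=k+O(1)$, Stirling's formula shows that it equals $-(\phi(0)+o(1))/\sqrt k$. The independent votes thus have means
$$q_j+\frac{\phi(0)\gamma x_i\sqrt{x_j}\,(u-1)+o(1)}{\sqrt N}$$
and variances $1/4+o(1)$, uniformly in $j$. By the central limit theorem for bounded independent variables, $W_{-i}-\sqrt2\,\Gamma_i(u-1)$ converges in law to a standard normal variable $X$. The identity $\mathbb E\Phi(X+\sqrt2y)=\Phi(y)$ gives the claimed convergence at $u$.

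### B. Convergence of the Derivatives

By (3), $Q_{i,\vartheta}(u)=\mathbb E_1[\Phi(W_{-i}-\sqrt2\vartheta)L(u)]$, where $\mathbb E_1$ is expectation at $u=1$ and
$$L(u)=\exp\{T_0\lambda_{-i}(1/r_1-1/r_u)-(r_u-r_1)D\}.$$
For large $N$, the root $r_u$ is analytic in the complex disc $|u|<4$. There $\operatorname{Re}r_u=\Theta(N^2)$ and $\operatorname{Im}r_u=O(N)$. Consequently
$$\mathbb E_1|L(u)|=\exp\Big\{T_0\lambda_{-i}\frac{(\operatorname{Im}r_u)^2}{|r_u|^2\operatorname{Re}r_u}\Big\}=O(1).$$
The differences in the lemma are therefore analytic and uniformly bounded in this disc. They tend to $0$ on a real interval. By Vitali's theorem, they and all their derivatives tend to $0$ uniformly on $[0,3]$. ∎

## Appendix G: Proof of Proposition IV.3

We first choose $\gamma$ large and then $N$ large. Constants in $O(\cdot)$ now depend only on $\delta$. Terms $o(1)$ vanish as $N\to\infty$ for fixed $\gamma$, $c$ and $\delta$, uniformly in $z$ and $i$.

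### A. The Mechanism Is Well Defined

By (6),
$$C_i(u)=\frac{\alpha_i}u+\zeta x_iu+\frac1N,\qquad \alpha_i=\frac1{x_i}+o(1).$$
Hence
$$C_i(1)=1+2\omega+\omega z_i+O(\omega^2)+o(1),\qquad -C_i'(1)=1+O(\omega)+o(1).$$
Since $\Gamma_i=\Gamma(1+O(\omega))$ and $\beta\Gamma\phi(\theta)=1$, Lemma IV.1 gives
$$\beta Q_{i,\vartheta}'(1)=(1+O(\omega))\,e^{(\theta^2-\vartheta^2)/2}+o(1).$$
The left side is continuous in $\vartheta$. By the intermediate value theorem, the first equation of (7) has a solution with $|\theta_i-\theta|=O(\omega/\theta)$. The second equation and the definition of $v$ then give $\eta_i=O(\omega/\theta)$.

We have $v^*\to2$ as $N\to\infty$ and $v\to1$ as $\gamma\to\infty$. As $\delta>1/2$, the probability $p$ is bounded by a constant below $1$ that depends only on $\delta$. Also $|W-W_{-i}|\le2/\sqrt N$ for every vote vector. Thus (8) gives
$$|z_i'|=O(1/\theta)+o(1)\le1$$
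for every vote vector, honest or not. Finally, $C_i(1)<v^*$, so the severity is $1$.

### B. Votes and Promised Costs

We divide all costs by $N$. Assign platform $i$ the value $v+(1-\delta)\omega z_i$ in state $z$, and the value $v^*$ in the punishment state. By (8), its expected next value after the votes and before the lottery is
$$pv^*+(1-p)\big(v+(1-\delta)\omega z_i'\big)=v+\eta_i+\frac1{2\delta}\Phi(W_{-i}-\sqrt2\,\theta_i).$$
This does not depend on its own vote. Honest voting is therefore optimal, whatever rate it chose and whatever trace it saw.

If platform $i$ uses the multiplier $u$, then $(1-\delta)$ times its current cost plus $\delta$ times its expected next value equals
$$(1-\delta)J(u)+\delta(v+\eta_i),\qquad J=C_i+\beta Q_{i,\theta_i}. \tag{15}$$
By (7), at $u=1$ this is exactly its assigned value.

### C. No Other Rate Is Better

Write $Q=Q_{i,\theta_i}$, and put $u_1=1+(\theta_i-1)/\Gamma_i$ and $u_2=1+2\theta_i/\Gamma_i$. For large $\gamma$ we have $1<u_1<u_2<3$, and $u_2\to1$ as $\gamma\to\infty$. There are three ranges.

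- For $0<u\le u_1$, we have $\Gamma_i(u-1)-\theta_i\le-1$. The second derivative of the Gaussian expression in Lemma IV.1 is then bounded below by a positive constant depending on $\gamma$ and $\delta$. Hence $J$ is convex on this range for large $N$. Since $J'(1)=0$, we get $J(u)\ge J(1)$.
- For $u_1\le u\le u_2$, monotonicity gives $Q(u)-Q(1)\ge\Phi(-1)-\Phi(-\theta_i)-o(1)>0.1$. The saving satisfies $C_i(1)-C_i(u)\le\alpha_i(u_2-1)<0.1$.
- For $u\ge u_2$, we have $\beta(Q(u)-Q(1))\ge\beta(1-2\Phi(-\theta_i))-o(1)>\alpha_i$, because $\beta>1$. The saving is less than $\alpha_i$.

Thus $u=1$ minimizes (15) over all $u>0$. In the punishment state, $\lambda_i^*$ is a best response.

The assigned values are bounded, so we may iterate this one-round inequality and let the horizon grow. From any state, every strategy of platform $i$ costs at least the assigned value, and compliance attains it. The mechanism is therefore self-enforcing after every public history.

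Starting from $z=0$ gives $V=N^2v$. Using $\pi^{**}\ge N^2$ and $\Phi(-\theta)\le\phi(\theta)/\theta$, we conclude that
$$\frac V{\pi^{**}}\le1+\frac2{\gamma^2}+\frac1{\Gamma\theta}=1+O\Big(\frac1{\gamma\sqrt{\ln\gamma}}\Big).\qquad∎$$
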